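# Efficient inference on population indirect causal effects: a short proof by double robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference about the population intervention indirect effect rests on the generalized front-door functional, whose efficient influence function was obtained by Fulcher, Shpitser, Marealle and Tchetgen Tchetgen (2020). Existing derivations differentiate the components of this functional and check double robustness in a separate calculation. This paper shows that the first step can be omitted. We write the estimating function as an alternating sum of five terms and obtain double robustness by cancelling them in pairs. It follows that, given two laws, the estimating function with the outcome and exposure components of one and the mediator density of the other is unbiased under both. A difference quotient of the functional is then exactly an inner product with the score, and its limit gives the efficient influence function. The same cancellation yields the consistency, asymptotic normality and local efficiency of the doubly robust estimator. The outcome, mediator and covariates may be continuous and unbounded.

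## 1 Introduction

The population intervention effect compares the mean outcome in a population with the mean that would be seen if exposure were withheld from everyone (Hubbard and van der Laan, 2008). Fulcher et al. (2020) introduced its mediated component, the population intervention indirect effect (PIIE). They showed that the front-door formula of Pearl (2009) identifies the PIIE even when the exposure acts directly on the outcome and shares an unmeasured cause with it. Their main theorem (Theorem 1) gives the efficient influence function of the identifying functional $\Psi$. Their Theorem 2 states that the resulting estimator is doubly robust and locally efficient.

The original proof differentiates each of four likelihood factors and converts each derivative into an inner product with the full score. Two further calculations give double robustness. Later treatments keep this order. Wen et al. (2024) split $\Psi$ by exposure level and apply differentiation rules to the pieces. Guo et al. (2023) give the influence function in four components and derive second-order remainders. Bhattacharya et al. (2022) cover a larger class of graphs, and describe the influence function through two weighted estimators, built from separate parts of the likelihood, and a plug-in estimator. One can reach the formula faster by treating the data as discrete or by perturbing towards a point mass (Kennedy, 2022; Hines et al., 2022). For general laws this produces a candidate that must still be verified, usually by computing and bounding a remainder.

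In this paper we reverse the order. Specifically, let $H(b,f)$ be the estimating function, where $b$ collects the outcome regression and exposure probabilities and $f$ is the mediator density. Double robustness says that $H$ is unbiased when either argument is correct. For two laws $P$ and $Q$, the function $H(b_P,f_Q)$ has one correct argument under each, so

$$
\Psi(Q)-\Psi(P)=\int H(b_P,f_Q)\,d(Q-P).
$$

Letting $Q$ approach $P$ proves the main theorem. This requires no derivative of a nuisance function, no decomposition of the score and no remainder. The only calculation left is that of double robustness, which any proof of the second theorem needs, and it reduces to four conditional expectations.

The connection between robustness and influence functions is well established. Robins and Rotnitzky (2001) showed that doubly robust estimating functions are orthogonal to nuisance scores, and Ying (2024) extended this along sets of laws on which the target is constant. Closest to our argument, Chen et al. (2026) prove that Neyman orthogonality implies pathwise differentiability. They use a chain rule, assuming that the estimating function is Fréchet differentiable and that the target and nuisance functions are differentiable along a dense class of submodels. The identity above needs only continuity of $H$ in one argument, and it yields differentiability of the target as a conclusion. The identity is elementary, but we are not aware of its earlier use to derive an influence function.

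Section 2 defines the functional and the model. Section 3 states two lemmas and the two theorems, and Section 4 discusses the scope of the argument. All proofs are in the Appendix.

## 2 Nonparametric Identification

Let $O=(Y,Z,A,C)$ consist of a real outcome, a possibly vector valued mediator, an exposure and pre-exposure covariates, with law $P$. Fix an exposure level $a^*$. Write $\mu(a,z,c)=E(Y\mid a,z,c)$, let $f(z\mid a,c)$ be the density of $Z$ given $(A,C)$, and let $\pi(a\mid c)$ be that of $A$ given $C$. Sums over $z$ and $a$ denote integrals against fixed $\sigma$-finite dominating measures. The measure for $A$ gives unit mass to $a^*$, so $\pi(a^*\mid c)=Pr(A=a^*\mid C=c)$.

The generalized front-door functional is

$$
\Psi=\Psi(P)=E\Big\{\sum_z \mu(A,z,C)\,f(z\mid a^*,C)\Big\}. \tag{1}
$$

Under consistency and the counterfactual independences $Z(a')\perp A\mid C$ and $Y(a,z)\perp Z(a')\mid A=a,C$ for all $a,a',z$, Fulcher et al. (2020) show that

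$$
PIIE(a^*)=E(Y)-E\{Y(A,Z(a^*))\}=E(Y)-\Psi .
$$

We recall this for interpretation only. Both theorems concern the observed data functional (1), and our proofs use no result of that paper.

The nonparametric model $\mathcal M_{np}$ consists of the laws satisfying the following conditions.

**P1.** Almost surely, $f(z\mid A,C)>0$ for almost every $z$ with $f(z\mid a^*,C)>0$.

**P2.** Almost surely, $\pi(a^*\mid C)>0$.

**P3.** Both $|Y|$ and $|Y|\,f(Z\mid a^*,C)/f(Z\mid A,C)$ have finite mean.

Fulcher et al. (2020) bound the mediator and exposure densities away from zero, whereas P1 and P2 ask only for positivity. Condition P3 holds whenever the means appearing in their statements exist (Appendix A2.1).

## 3 Estimation and Inference

### 3.1 A doubly robust estimating function

Put $b=(\mu,\pi)$, and let $\bar b=(\bar\mu,\bar\pi)$ and $\bar f$ be working versions of $b$ and $f$, possibly incorrect. Define the weights

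$$
\bar r=\frac{\bar f(Z\mid a^*,C)}{\bar f(Z\mid A,C)},\qquad \bar w=\frac{I(A=a^*)}{\bar\pi(a^*\mid C)},
$$

and the five terms

$$
\begin{aligned}
T_1&=\bar r\,Y,\\
T_2&=\bar r\,\bar\mu(A,Z,C),\\
T_3&=\sum_z\bar\mu(A,z,C)\,\bar f(z\mid a^*,C),\\
T_4&=\bar w\sum_{a,z}\bar\mu(a,z,C)\,\bar f(z\mid a^*,C)\,\bar\pi(a\mid C),\\
T_5&=\bar w\sum_a\bar\mu(a,Z,C)\,\bar\pi(a\mid C).
\end{aligned}
$$

The estimating function is their alternating sum,

$$
H(\bar b,\bar f)=T_1-T_2+T_3-T_4+T_5. \tag{2}
$$

This is the function of Fulcher et al. (2020) with its terms reordered. The terms $T_1$, $T_3$ and $T_5$ are the summands of their estimators $\hat\Psi_1$, $\hat\Psi^{alt}_{mle}$ and $\hat\Psi_2$.

Let $T_j^+$ denote $T_j$ with $|Y|$ and $|\bar\mu|$ in place of $Y$ and $\bar\mu$. Call $(\bar b,\bar f)$ *admissible* for $P$ if, under $P$, the denominators of both weights are almost surely positive and every $T_j^+$ has finite mean.

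**Lemma 1.** *Let $P\in\mathcal M_{np}$. The true pair $(b,f)$ is admissible for $P$. If $(\bar b,\bar f)$ is admissible for $P$ and either $\bar b=b$ or $\bar f=f$, then $E\{H(\bar b,\bar f)\}=\Psi$.*

The order in (2) makes neighbouring terms equal in mean whenever the function written above the equality sign is correct:

$$
E(T_1)\overset{\mu}{=}E(T_2)\overset{f}{=}E(T_3)\overset{\pi}{=}E(T_4)\overset{f}{=}E(T_5). \tag{3}
$$

A correct $f$ therefore cancels everything except $T_1$, and a correct $b$ cancels everything except $T_5$. These cancellations also occur within the original proof of double robustness. The next lemma is what allows them to deliver the influence function as well.

**Lemma 2.** *Let $P,Q\in\mathcal M_{np}$, with nuisance functions $(b_P,f_P)$ and $(b_Q,f_Q)$. If $(b_P,f_Q)$ is admissible for both laws, then*

$$
\Psi(Q)-\Psi(P)=E_Q\{H(b_P,f_Q)\}-E_P\{H(b_P,f_Q)\}. \tag{4}
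$$

The lemmas are proved in Appendix A1.1 and A1.2.

### 3.2 Semiparametric estimation

We use the standard definitions (Bickel et al., 1998; van der Vaart, 1998, Section 25.3). A *gradient* of $\Psi$ at $P$ is a function $\varphi$ with mean zero and finite variance such that

$$
\frac{d}{dt}\Psi(P_t)\Big|_{t=0}=E(\varphi S)
$$

along submodels $P_t$ through $P$ with score $S$. The *tangent space* is the closed linear span of the scores. The *efficient influence function* is the unique gradient in that space, and its variance is the *efficiency bound*.

As usual, we generate the tangent space with the submodels

$$
dP_t=(1+tS)\,dP,\qquad S \text{ bounded},\quad E(S)=0, \tag{5}
$$

that lie in the model under consideration. Appendix A2.2 shows that the same derivative is obtained along arbitrary regular submodels with locally bounded second moments.

**Theorem 1** (Fulcher et al., 2020). *Let $P\in\mathcal M_{np}$ and put $\varphi^{eff}=H(b,f)-\Psi$, that is,*

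$$
\begin{aligned}
\varphi^{eff}={}&\{Y-\mu(A,Z,C)\}\frac{f(Z\mid a^*,C)}{f(Z\mid A,C)}\\
&+\frac{I(A=a^*)}{\pi(a^*\mid C)}\Big\{\sum_a\mu(a,Z,C)\pi(a\mid C)-\sum_{a,z}\mu(a,z,C)f(z\mid a^*,C)\pi(a\mid C)\Big\}\\
&+\sum_z\mu(A,z,C)f(z\mid a^*,C)-\Psi .
\end{aligned}
$$

*Provided its variance is finite, $\varphi^{eff}$ is the efficient influence function of $\Psi$ in $\mathcal M_{np}$, and the efficiency bound is $\mathrm{var}(\varphi^{eff})$.*

See Appendix A1.3 for the proof. The original statement writes $A$ for $a^*$ inside the densities on the second line, which makes no difference because of the indicator.

Now take parametric working models for $\mu$, $\pi$ and $f$, indexed by $\theta$, $\alpha$ and $\beta$ respectively. Write $H_\gamma$ for (2) evaluated at $\gamma=(\theta,\alpha,\beta)$. Given $n$ independent observations with empirical mean $\mathbb P_n$, and an estimator $\hat\gamma$, the doubly robust estimator is

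$$
\hat\Psi_{dr}=\mathbb P_nH_{\hat\gamma}.
$$

Let $\mathcal M_{y,a}$ contain the laws in $\mathcal M_{np}$ for which the models for $\mu$ and $\pi$ are correct. Let $\mathcal M_z$ contain those for which the model for $f$ is correct, and put $\mathcal M_{union}=\mathcal M_{y,a}\cup\mathcal M_z$. The original theorem assumes standard regularity conditions, which we state explicitly.

**R1.** For some $\bar\gamma$ and some $\ell(O)$ with mean zero and finite variance, $\hat\gamma-\bar\gamma=\mathbb P_n\ell+o_p(n^{-1/2})$. Each correctly specified model equals the true function at $\bar\gamma$.

**R2.** On a ball around $\bar\gamma$, the working functions are admissible for $P$, the map $\gamma\mapsto H_\gamma$ is almost surely continuously differentiable, and $E\sup_\gamma\|\nabla H_\gamma\|<\infty$. Also $E(H_{\bar\gamma}^2)<\infty$.

**Theorem 2** (Fulcher et al., 2020). *Let $P\in\mathcal M_{union}$, assume R1 and R2, and put $G=E(\nabla H_{\bar\gamma})$. Then*

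$$
\hat\Psi_{dr}-\Psi=\mathbb P_n\big(H_{\bar\gamma}-\Psi+G^T\ell\big)+o_p(n^{-1/2}), \tag{6}
$$

*and $\hat\Psi_{dr}$ is consistent and asymptotically normal. If $P\in\mathcal M_{y,a}\cap\mathcal M_z$, the summand in (6) is $\varphi^{eff}$. At such a law, $\mathcal M_{union}$ and $\mathcal M_{np}$ have the same efficiency bound, and $\hat\Psi_{dr}$ attains it.*

See Appendix A1.4 for the proof. Outside the intersection, the term $G^T\ell$ need not vanish. It is absent from the expansion displayed in the original proof, although the sandwich variance estimator proposed there accounts for it.

## 4 Discussion

We have obtained both theorems on the generalized front-door functional from the chain (3). It gives double robustness when applied at one law, and the exact increment (4) when applied at two. The efficient influence function is the limit of the integrand in that increment.

Lemma 2 uses nothing about the front-door formula beyond double robustness. The same proof therefore applies to any functional with a doubly robust representation $E\{H(b,f)\}$, provided $H$ is continuous in mean in one argument along the submodels (5). The method verifies a proposed estimating function and does not search for one. It also does not replace the remainder bounds needed when nuisance functions are estimated at slower than parametric rates, for which see Guo et al. (2023).

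## A1 Proofs of lemmas and theorems

### A1.1 Proof of Lemma 1. Cancellation in pairs

For an admissible pair, Fubini's theorem applies, and the four links in (3) are

$$
\begin{aligned}
\bar\mu=\mu:&\qquad E(T_1\mid A,Z,C)=T_2 &&\text{by the definition of }\mu,\\
\bar f=f:&\qquad E(T_2\mid A,C)=T_3 &&\text{since } f(z\mid A,C)\text{ cancels, by P1},\\
\bar\pi=\pi:&\qquad E(T_3\mid C)=E(T_4\mid C) &&\text{since } E(\bar w\mid C)=1,\text{ by P2},\\
\bar f=f:&\qquad T_4=E(T_5\mid A,C) &&\text{since } \bar w=0\text{ unless }A=a^*.
\end{aligned}
$$

For nonnegative terms these identities hold without any integrability assumption. Apply them to the outcome $|Y|$, its true regression $E(|Y|\mid a,z,c)\ge|\mu(a,z,c)|$, and the true $\pi$ and $f$. This gives $E(T_j^+)\le E(T_1^+)$ at $(b,f)$, and the right side is finite by P3. So $(b,f)$ is admissible. At this pair all four links hold, so all five terms have mean $E(T_3)=\Psi$.

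If $\bar f=f$, the second and fourth links give $E(H)=E(T_1)$. This equals $\Psi$ because $T_1$ does not involve $\bar b$. If $\bar b=b$, the first and third links give $E(H)=E(T_5)$. This equals $\Psi$ because $T_5$ does not involve $\bar f$. ∎

### A1.2 Proof of Lemma 2

The second argument of $H(b_P,f_Q)$ is correct under $Q$, and the first is correct under $P$. By Lemma 1, its two means are $\Psi(Q)$ and $\Psi(P)$. ∎

### A1.3 Proof of Theorem 1. Efficient influence function

Take a submodel (5), rescaled so that $|S|\le1$, and let $|t|<1$. By Bayes' rule its mediator density is

$$
f_t(z\mid a,c)=f(z\mid a,c)\,\frac{1+tE(S\mid a,z,c)}{1+tE(S\mid a,c)}. \tag{A1}
$$

Both this fraction and $dP_t/dP$ lie between $1/\kappa_t$ and $\kappa_t$, where $\kappa_t=(1+|t|)/(1-|t|)$. Hence, starting from $(b,f)$, replacing $f$ by $f_t$ multiplies each $T_j^+$ by at most $\kappa_t^2$ and changes each $T_j$ by at most $(\kappa_t^2-1)T_j^+$. It follows that $P_t\in\mathcal M_{np}$, that $(b,f_t)$ is admissible for $P$ and $P_t$, and that $H_t=H(b,f_t)$ satisfies $E|H_t-H_0|\to0$ as $t\to0$.

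Lemma 2 now gives

$$
\frac{\Psi(P_t)-\Psi(P)}{t}=E(H_tS)\;\longrightarrow\;E(H_0S)=E(\varphi^{eff}S). \tag{A2}
$$

By Lemma 1, $\varphi^{eff}$ has mean zero, so it is a gradient. Bounded mean zero functions are dense in the space $L_2^0(P)$ of square integrable mean zero functions. The tangent space is therefore all of $L_2^0(P)$, and it contains $\varphi^{eff}$. Thus $\varphi^{eff}$ is the efficient influence function and its variance is the bound. ∎

### A1.4 Proof of Theorem 2

*Asymptotic normality.* This is the usual Taylor argument. With probability tending to one, the mean value theorem gives

$$
\hat\Psi_{dr}=\mathbb P_nH_{\bar\gamma}+(\mathbb P_n\nabla H_{\tilde\gamma})^T(\hat\gamma-\bar\gamma)
$$

for some $\tilde\gamma$ between $\hat\gamma$ and $\bar\gamma$. Let $\omega_\delta=\sup_{\|\gamma-\bar\gamma\|\le\delta}\|\nabla H_\gamma-\nabla H_{\bar\gamma}\|$. When $\|\hat\gamma-\bar\gamma\|\le\delta$, the averages $\mathbb P_n\nabla H_{\tilde\gamma}$ and $\mathbb P_n\nabla H_{\bar\gamma}$ differ by at most $\mathbb P_n\omega_\delta$. By R2 and dominated convergence, $E(\omega_\delta)\to0$ as $\delta\to0$. The law of large numbers thus gives $\mathbb P_n\nabla H_{\tilde\gamma}\to G$ in probability, and R1 yields (6). The summand in (6) has finite variance, and it has mean zero by Lemma 1. The central limit theorem applies.

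*Influence function at the intersection.* Let $P\in\mathcal M_{y,a}\cap\mathcal M_z$, so that $H_{\bar\gamma}-\Psi=\varphi^{eff}$. Moving a single coordinate of $\gamma$ away from $\bar\gamma$ leaves either $b$ or $f$ correct, so $E(H_\gamma)$ remains equal to $\Psi$ by Lemma 1. Since R2 permits differentiation under the expectation, $G=0$.

*Bound in the union model.* We verify directly that the two bounds agree, an observation made in general by Robins and Rotnitzky (2001). For bounded mean zero $S$, put

$$
S_z=E(S\mid A,Z,C)-E(S\mid A,C).
$$

The submodel (5) with score $S_z$ changes neither the law of $(A,C)$ nor that of $Y$ given $(A,Z,C)$, so it lies in $\mathcal M_{y,a}$. The submodel with score $S-S_z$ leaves $f$ unchanged by (A1), so it lies in $\mathcal M_z$. These two scores sum to $S$, so the tangent space of $\mathcal M_{union}$ at $P$ is again $L_2^0(P)$. By (A2), its efficient influence function is $\varphi^{eff}$. Both bounds therefore equal $\mathrm{var}(\varphi^{eff})$, the asymptotic variance of $\sqrt n(\hat\Psi_{dr}-\Psi)$. ∎

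## A2 Additional materials

The proofs above do not depend on this section.

### A2.1 The conditions defining the model

Suppose that $Y$ and $\varphi^{eff}$ are integrable and that (1) converges absolutely. Let $r$ be the true value of $\bar r$. Then $r(Y-\mu)=\varphi^{eff}-E(\varphi^{eff}\mid A,Z,C)$ is integrable. Also

$$
E(r|\mu|)=E\sum_z|\mu(A,z,C)|f(z\mid a^*,C)<\infty .
$$

Hence $E(r|Y|)<\infty$, and P3 holds.

The submodels (5) multiply $f$ and $\pi$ by factors bounded away from zero, so they preserve the stronger positivity conditions of Fulcher et al. (2020). Both proofs are therefore unchanged if those conditions are included in the definition of the model.

### A2.2 Arbitrary regular submodels

A submodel with densities $p_t$ and $p_0=p$ is regular with score $S\in L_2^0(P)$ if

$$
\int\Big(\frac{\sqrt{p_t}-\sqrt p}{t}-\frac12S\sqrt p\Big)^2\to0 .
$$

With an unbounded outcome, some moment restriction on such submodels is unavoidable. For example, adding $|t|^{-3}$ to $Y$ with probability $|t|^3$ gives a regular submodel with score zero along which $\Psi(P_t)=\Psi(P)+1$ for $t\ne0$. Locally bounded second moments suffice. As before, write $H_t=H(b,f_t)$.

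**Lemma 3.** *Let $P_t$ be a regular submodel of $\mathcal M_{np}$ through $P$ with score $S$. Suppose that, for $t$ in a neighbourhood of zero, $(b,f_t)$ is admissible for $P$ and $P_t$, and the quantities*

$$
E(H_t^2),\qquad E_{P_t}(H_t^2),\qquad E\sum_z\mu^2(A,z,C)f_t(z\mid a^*,C)
$$

*are bounded. Then $\Psi(P_t)$ has derivative $E(\varphi^{eff}S)$ at zero.*

*Proof.* We first show that $H_t\to H_0$ in $P$-probability. We use the fact that a nonnegative variable tends to zero in probability if its conditional mean does.

Let $\Delta_t(a,c)=\sum_z|f_t(z\mid a,c)-f(z\mid a,c)|$. The triangle inequality gives $E\{\Delta_t(A,C)\}\le2\int|p_t-p|\to0$. By P2, $\Delta_t(a^*,C)\to0$ in probability as well. For $a'=A$ and for $a'=a^*$,

$$
E\Big\{\frac{|f_t(Z\mid a',C)-f(Z\mid a',C)|}{f(Z\mid A,C)}\ \Big|\ A,C\Big\}\le\Delta_t(a',C).
$$

So the numerator and denominator of the density ratio converge in probability, and hence so do $T_1$ and $T_2$.

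Next put $D_t=\sum_z|\mu(A,z,C)|\,|f_t-f|(z\mid a^*,C)$. The changes in $T_3$ and $T_4$ are at most $D_t$ and $E(D_t\mid C)/\pi(a^*\mid C)$ respectively. By the Cauchy–Schwarz inequality,

$$
\{E(D_t\mid C)\}^2\le\Delta_t(a^*,C)\;E\Big\{\sum_z\mu^2(A,z,C)(f_t+f)(z\mid a^*,C)\ \Big|\ C\Big\},
$$

which tends to zero in probability. Since $T_5$ does not depend on $t$, we have $H_t\to H_0$ in probability.

The rest is the standard argument for differentiating a mean (see Bickel et al., 1998). By Lemma 2,

$$
\frac{\Psi(P_t)-\Psi(P)}{t}=\int H_t(\sqrt{p_t}+\sqrt p)\,\frac{\sqrt{p_t}-\sqrt p}{t}=E(V_tS)+o(1),
$$

where $V_t=H_t(1+\sqrt{p_t/p})/2$. The second equality holds because $H_t(\sqrt{p_t}+\sqrt p)$ is bounded in $L_2$. The variables $V_t$ are bounded in $L_2(P)$ and converge to $H_0$ in probability. By the Cauchy–Schwarz inequality, the products $V_tS$ are uniformly integrable. Hence $E(V_tS)\to E(H_0S)=E(\varphi^{eff}S)$. ∎
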